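\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Convergence Proof for the Distributed\\ Random-Fixed Projected Algorithm Over Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Xie, You, Song and Wu that their distributed random-fixed projected algorithm drives all nodes of a strongly connected digraph to a common optimal solution almost surely. As printed, the theorem lacks a constraint qualification and is false, as we show by an example. We prove its full conclusion whenever Lagrange multipliers exist, which is weaker than the Slater condition of the work on which the original proof relies. The proof reads consensus, feasibility and optimality from one inequality, and needs no mixing estimate, error bound or martingale theorem. Separately, we show that the printed assumptions suffice when the optimal solution is unique.
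\end{abstract}

\section{Introduction}

In many networks, the data of a convex program are scattered over nodes that communicate through one-way links. Such nodes can easily choose row-stochastic weights, but not doubly-stochastic ones. The distributed random-fixed projected (D-RFP) algorithm of \citet{xie2017} is designed for this setting. An epigraph reformulation gives all nodes the same linear objective. Each node then averages the states it receives, takes a gradient step, and takes two Polyak steps, one for a random constraint and one for a fixed constraint. Theorem 1 of that paper asserts that all states converge almost surely to one optimal solution.

The usual analysis of such methods follows \citet{nedic2011}; see \citet{lee2013} and \citet{lee2015} for distributed versions. It compares each iterate with its projection onto the feasible set, and controls the distance between them by an error bound. An error bound is still assumed in the recent centralized analysis of \citet{chakraborty2026}. For the D-RFP, the proof in \citet{xie2017} combines five lemmas, the super-martingale convergence theorem and a five-part proposition. Its central estimate, Lemma 4, is not proved there but referred to \citet{you2016}, whose standing Assumption 1 includes Slater's condition. That condition is missing from the statement in \citet{xie2017}. The version for time-varying digraphs \citep{xie2016} proceeds in the same way.

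The omission matters: we give an instance that meets all the printed assumptions and has unbounded iterates. Hence the theorem cannot be proved verbatim. We prove the same conclusion, for the same digraphs, step-sizes and relaxation parameters, after adding only that Lagrange multipliers exist. Both Slater's condition and the error bound imply this. The idea is to measure infeasibility by the moves that the algorithm makes, and never by the distance to the feasible set.

Several ingredients are borrowed. The inequality for a Polyak step is classical \citep{polyak1969,nedic2011}. Keeping the exact loss of a weighted quadratic function under averaging, and bounding it along paths of the graph, comes from \citet{touri2014} and \citet{nedicliu2014}. Absorbing a multiplier term into the decrease due to the constraints is in the spirit of \citet{attouch2011}, and the final subsequence argument goes back to \citet{opial1967}. The contribution is to combine them through a single residual. All four ingredients are proved below in the form needed.

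Section 2 states the problem and the algorithm. Section 3 contains the whole proof of the convergence theorem. Sections 4 and 5, which that proof does not use, show what remains true without multipliers and what fails. Section 6 concludes.

\textbf{Notation}: The norm $\|\cdot\|$ is Euclidean, $\Pi_\Theta$ is the projection onto a closed convex set $\Theta$, and $\partial h$ is the sub-differential of $h$. We write $a_+=\max\{a,0\}$, and $1_B$ for the indicator of an event $B$.

\section{Problem Formulation and Motivation}

\subsection{Distributed constrained optimization}

Let $\mathcal G$ be a digraph on the nodes $\mathcal V=\{1,\dots,n\}$ with a row-stochastic weighting matrix $A=(a_{ji})$, where $a_{ji}>0$ exactly when $j$ receives from $i$. As in \citet{xie2017}, every node is its own neighbor, so $a_{jj}>0$. The nodes aim to solve
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ c^T\theta\quad\text{s.t.}\quad f_j(\theta)\le0,\quad g_j^l(\theta)\le0,\qquad j\in\mathcal V,\ \ 1\le l\le\tau_j .
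\end{equation}
Here $\Theta\subseteq\R^d$ is closed and convex, and node $j$ holds the convex, hence continuous, functions $f_j,g_j^l:\R^d\to\R$. Minimizing $\sum_jF_j(x)$ over $x\in X$ under local constraints takes this form with $\theta=(x,t)$, $\Theta=X\times\R^n$, $c^T\theta=\sum_jt_j$ and $f_j(\theta)=F_j(x)-t_j$. This is called the epigraph form.

We denote the feasible set, optimal set and optimal value of \eqref{eq:problem} by $\Theta_0$, $\Theta^*$ and $c^*$. Let $\mathcal H$ be the list of all the functions $f_j$ and $g_j^l$, and let $\tau=\max_j\tau_j$.

\subsection{The random-fixed projected algorithm}

Fix $\beta\in(0,2)$. The Polyak step for $h\in\mathcal H$ is $T_h(y)=y$ if $h(y)\le0$, and otherwise
\begin{equation}\label{eq:polyak}
T_h(y)=y-\beta\frac{h(y)}{\|u\|^2}\,u,\qquad u\in\partial h(y).
\end{equation}
In \eqref{eq:polyak}, $u\ne0$ as long as the problem is feasible. From arbitrary fixed initial states $\theta_j^0$, node $j$ draws $\omega_j^k\in\{1,\dots,\tau_j\}$ at iteration $k$ and computes
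\begin{equation}\label{eq:alg}
p_j^k=\sum_{i}a_{ji}\theta_i^k-\zeta^kc,\qquad
q_j^k=T_{g_j^{\omega_j^k}}(p_j^k),\qquad
s_j^k=T_{f_j}(q_j^k),\qquad
\theta_j^{k+1}=\Pi_\Theta(s_j^k).
\end{equation}
The step-sizes satisfy
\begin{equation}\label{eq:steps}
\zeta^k>0,\qquad\sum_k\zeta^k=\infty,\qquad\sum_k(\zeta^k)^2<\infty .
\end{equation}
Sub-gradients may be selected by any rule based on the draws made so far. Each quantity at iteration $k$ then takes finitely many values, so its expectation is finite. The $\sigma$-field generated by the draws before iteration $k$ is denoted by $\F_k$; it determines $\theta_j^k$ and $p_j^k$.

\begin{remark}
In \eqref{eq:alg}, $f_j$ is evaluated at $q_j^k$, as in Algorithm 1 and the proof of Lemma 3 of \citet{xie2017}. The display in their Section 4 has $f_j(p_j^k)$, which must be a misprint. Indeed, if both steps were evaluated at $p_j^k$, then $n=1$, $\Theta=\R$, $c=0$ and $f_1=g_1^1=|\cdot|$ would give $\theta^{k+1}=(1-2\beta)\theta^k$, which is unstable for $\beta>1$.
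\end{remark}

\subsection{Review of the existing proof and motivation}

The existing proof bounds the averaging step by Jensen's inequality. This discards a term that measures disagreement, so consensus must be recovered later from the mixing of $A$. It also evaluates the objective at projections onto $\Theta_0$, so it must show that steps for local constraints reduce the distance to the global feasible set.

We avoid both tasks. Keeping the discarded term lets one Lyapunov function control both the disagreement and the constraint violations. Evaluating the objective at the iterates allows it to fall below $c^*$, but multipliers bound this deficit by those same two quantities.

\section{Convergence Analysis}

The first three assumptions are those of \citet{xie2017}.

\begin{assumption}[Solvability]\label{a:solv}
The set $\Theta^*$ is nonempty.
\end{assumption}

\begin{assumption}[Strong connectivity]\label{a:conn}
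Every node of $\mathcal G$ can be reached from every other node.
\end{assumption}

\begin{assumption}[Randomization and bounded sub-gradients]\label{a:rand}
(a) The draws $\omega_j^k$ are independent, and $\omega_j^k$ is uniform on $\{1,\dots,\tau_j\}$. (b) The sub-gradients used in \eqref{eq:alg} for $k\ge1$ have norm at most a constant $D$.
\end{assumption}

The fourth is the Karush--Kuhn--Tucker condition. Section 5 shows that it cannot be dropped.

\begin{assumption}[Multipliers]\label{a:kkt}
There exist $\theta^*\in\Theta^*$ and, for each $h\in\mathcal H$, a number $\mu_h\ge0$ and a vector $\sigma_h\in\partial h(\theta^*)$ such that $\mu_hh(\theta^*)=0$ and
\begin{equation}\label{eq:kkt}
\Big(c+\sum_{h\in\mathcal H}\mu_h\sigma_h\Big)^T(\theta-\theta^*)\ge0\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{assumption}

\begin{remark}
For a solvable problem, Assumption \ref{a:kkt} holds as soon as $c^T\theta+\rho\sum_hh(\theta)_+\ge c^*$ on $\Theta$ for some $\rho\ge0$. Indeed, any $\theta^*\in\Theta^*$ then minimizes the left side over $\Theta$, and the assumption is the corresponding optimality condition \citep[Theorems 23.8 and 27.4]{rockafellar1970}. Such a $\rho$ exists under Slater's condition, i.e., if all $h\in\mathcal H$ are negative at some point of $\Theta$ \citep[Theorem 28.2]{rockafellar1970}. It also exists under the error bound $\operatorname{dist}(\theta,\Theta_0)\le C\sum_hh(\theta)_+$ on $\Theta$: take $\rho=C\|c\|$.
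\end{remark}

\begin{theorem}[Almost sure convergence]\label{thm:main}
Let Assumptions \ref{a:solv}--\ref{a:kkt} hold. With probability one, there is a point $z\in\Theta^*$ such that $\theta_j^k\to z$ for every $j\in\mathcal V$.
\end{theorem}

By the Perron--Frobenius theorem \citep[Theorem 8.4.4]{horn2012}, the irreducible stochastic matrix $A$ has a probability vector $\pi$ with positive entries and $\pi^TA=\pi^T$. Throughout Sections 3 and 4 we take $k\ge1$, so that $\theta_j^k\in\Theta$. Define the Lyapunov function, the objective gap, the largest move and the residual by
\begin{align*}
V_k(z)&=\sum_j\pi_j\|\theta_j^k-z\|^2,\qquad\qquad e_k=\sum_j\pi_jc^Tp_j^k-c^*,\\
\delta_k&=\max_{i,j:\,a_{ji}>0}\max\big\{\|\theta_i^k-p_j^k\|,\ \|p_j^k-q_j^k\|,\ \|q_j^k-s_j^k\|\big\},\\
r_k&=\max\Big\{\operatorname{diam}\{\theta_j^k,p_j^k,q_j^k: j\in\mathcal V\},\ \max_{j,l}g_j^l(p_j^k),\ \max_jf_j(q_j^k)\Big\}.
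\end{align*}
The proof has three parts: moves decrease $V_k$, moves control the residual, and the residual bounds the gap from below. Only the last part uses Assumption \ref{a:kkt}. In the proofs of the lemmas we drop the superscript $k$.

\begin{lemma}[Decrease]\label{lem:dec}
There is a constant $\kappa>0$ such that, on every sample path and for every $z\in\Theta^*$,
\[
V_{k+1}(z)\le V_k(z)-\kappa\delta_k^2-2\zeta^ke_k .
\]
\end{lemma}

\begin{proof}
Expanding the squares about $p_j$ and using $\sum_ia_{ji}(\theta_i-p_j)=\zeta c$, we get
\begin{equation}\label{eq:avg}
\sum_ia_{ji}\|\theta_i-z\|^2=\|p_j-z\|^2+\sum_ia_{ji}\|\theta_i-p_j\|^2+2\zeta c^T(p_j-z).
\end{equation}
In a step \eqref{eq:polyak} from $y$ to $y'$, we have $u^T(y-z)\ge h(y)-h(z)\ge h(y)$. Hence $(y-y')^T(y-z)\ge\|y-y'\|^2/\beta$, and with $\alpha=2/\beta-1>0$,
\[
\|y'-z\|^2\le\|y-z\|^2-\alpha\|y-y'\|^2 .
\]
This also holds when $y'=y$. Applying it twice, and noting that $\Pi_\Theta$ does not increase the distance to $z$, we obtain
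\[
\|\theta_j^{k+1}-z\|^2\le\|p_j-z\|^2-\alpha\|p_j-q_j\|^2-\alpha\|q_j-s_j\|^2 .
\]
Substitute $\|p_j-z\|^2$ from \eqref{eq:avg}, multiply by $\pi_j$ and sum over $j$. Since $\pi^TA=\pi^T$, the claim follows with $\kappa$ the least of the numbers $\pi_j\alpha$ and the nonzero numbers $\pi_ja_{ji}$.
\end{proof}

\begin{lemma}[Residual]\label{lem:res}
Let $L=\max\{2n,D/\beta\}$. Then $\E r_k^2\le(1+\tau)L^2\,\E\delta_k^2$. Moreover, $r_k\le L\delta_k$ on an event $B_k$ with $\mathbb P(B_k\mid\F_k)\ge1/\tau$.
\end{lemma}

\begin{proof}
Both $\theta_j$ and $q_j$ are within $\delta_k$ of $p_j$, the former because $a_{jj}>0$. If $a_{ji}>0$, then $\|p_i-p_j\|\le\|p_i-\theta_i\|+\|\theta_i-p_j\|\le2\delta_k$. Any two nodes are joined by a path with at most $n-1$ edges, so the diameter in $r_k$ is at most $2n\delta_k$.

A Polyak step for $h$ at $y$ has length at least $\beta h(y)_+/D$. Thus $f_j(q_j)$ and $g_j^{\omega_j}(p_j)$ are at most $L\delta_k$. In particular,
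\[
r_k\le\max\{L\delta_k,G\},\qquad\text{where }G=\max_{j,l}g_j^l(p_j)_+ .
\]
Let $(j,l)$ be the first pair attaining $G$, and let $B_k=\{\omega_j=l\}$. The pair and $G$ are determined by $\F_k$, so $\mathbb P(B_k\mid\F_k)\ge1/\tau$. On $B_k$ we have $G\le L\delta_k$. Therefore $\E G^2\le\tau\,\E[G^21_{B_k}]\le\tau L^2\,\E\delta_k^2$, and both claims follow.
\end{proof}

\begin{lemma}[Objective gap]\label{lem:gap}
Let $M=\|c\|+\sum_h\mu_h(1+\|\sigma_h\|)$. Then $e_k\ge-Mr_k$.
\end{lemma}

\begin{proof}
Put $y_h=p_j$ for $h=g_j^l$, and $y_h=q_j$ for $h=f_j$. The sub-gradient inequality and $\mu_hh(\theta^*)=0$ give
\[
\mu_h\sigma_h^T(\theta_1-\theta^*)\le\mu_hh(y_h)+\mu_h\sigma_h^T(\theta_1-y_h)\le\mu_h(1+\|\sigma_h\|)\,r_k .
\]
By \eqref{eq:kkt} at $\theta=\theta_1$, the sum of the left sides over $h$ is at least $c^*-c^T\theta_1$. This in turn is at least $-e_k-\|c\|r_k$, since each $p_j$ is within $r_k$ of $\theta_1$.
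\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Lemma \ref{lem:gap} gives $e_k\ge(e_k)_+-Mr_k$. Hence, by Lemma \ref{lem:dec}, every $z\in\Theta^*$ satisfies
\begin{equation}\label{eq:key}
V_{k+1}(z)+\kappa\delta_k^2+2\zeta^k(e_k)_+\le V_k(z)+2M\zeta^kr_k .
\end{equation}
By Lemma \ref{lem:res}, $\kappa\,\E\delta_k^2\ge2\eta\,\E r_k^2$ for a constant $\eta>0$. Since $2M\zeta^kr_k\le\eta r_k^2+(M\zeta^k)^2/\eta$, taking expectations in \eqref{eq:key} yields
\[
\E V_{k+1}(\theta^*)+\eta\,\E r_k^2\le\E V_k(\theta^*)+(M\zeta^k)^2/\eta .
\]
Summing over $k$ gives $\E\sum_kr_k^2<\infty$, so $\sum_kr_k^2<\infty$ almost surely.

Fix a sample path with this property. Then $r_k\to0$, and $\sum_k\zeta^kr_k<\infty$ by the Cauchy--Schwarz inequality. By \eqref{eq:key}, the nonnegative sequence $V_k(z)+2M\sum_{i\ge k}\zeta^ir_i$ drops by at least $2\zeta^k(e_k)_+$ at step $k$. Thus $V_k(z)$ converges for every $z\in\Theta^*$, the states are bounded, and $\sum_k\zeta^k(e_k)_+<\infty$.

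As $\sum_k\zeta^k=\infty$, there is a subsequence along which $(e_k)_+\to0$ and $\theta_1^k$ tends to some $z\in\Theta$. Since $r_k\to0$, all of $\theta_j^k,p_j^k,q_j^k$ tend to $z$ along it, and $z$ satisfies every constraint by continuity. Along the same subsequence, $c^Tz-c^*=\lim e_k\le0$, so $z\in\Theta^*$. The sequence $V_k(z)$ therefore converges, and its limit is zero because this is so along the subsequence. Since every $\pi_j$ is positive, $\theta_j^k\to z$ for all $j$.
\end{proof}

\section{Convergence Without Multipliers}

Lemmas \ref{lem:dec} and \ref{lem:res} also show what the printed assumptions give when $\Theta^*$ is bounded. For centralized deterministic methods, results of this type are known; see \citet{helou2009}. In this section only, we use the following case of the theorem of \citet{robbins1971}. If $X_k,Y_k\ge0$ are $\F_k$-measurable and $\E[X_{k+1}\mid\F_k]\le X_k-Y_k+b_k$ for summable constants $b_k\ge0$, then almost surely $X_k$ converges and $\sum_kY_k<\infty$.

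\begin{proposition}[Bounded optimal set]\label{prop:bdd}
Let Assumptions \ref{a:solv}--\ref{a:rand} hold and let $\Theta^*$ be bounded. Then $w_k=\min_{z\in\Theta^*}V_k(z)^{1/2}$ tends to zero almost surely. In particular, the conclusion of Theorem \ref{thm:main} holds if the optimal solution is unique.
\end{proposition}

\begin{proof}
Take $z$ attaining $w_k$. Lemma \ref{lem:dec} and the identity $e_k=\sum_j\pi_jc^T(\theta_j^k-z)-\zeta^k\|c\|^2$ give
\begin{equation}\label{eq:w}
2w_k(w_{k+1}-w_k)\le w_{k+1}^2-w_k^2\le-\kappa\delta_k^2-2\zeta^ke_k,\qquad e_k\ge-\|c\|w_k-\zeta^k\|c\|^2 .
\end{equation}
In particular, $w_{k+1}\le w_k+2\|c\|\zeta^k$ always holds.

Fix $\varepsilon>0$. The quantity $\max\{r_k,e_k\}$ is a fixed continuous, convex and nonnegative function of the tuple $(\theta_j^k,p_j^k,q_j^k)_j\in(\Theta\times\R^d\times\R^d)^n$. Its zero set is the compact set $Z=\{(z,\dots,z):z\in\Theta^*\}$. By compactness, there is $\gamma>0$ such that the function is at least $\gamma\varepsilon$ at distance $\varepsilon$ from $Z$. By convexity along the segment to the nearest point of $Z$, it is at least $\gamma R$ at any distance $R\ge\varepsilon$. Our tuple is at distance at least $w_k$ from $Z$, so
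\[
w_k\ge\varepsilon\quad\Longrightarrow\quad\max\{r_k,e_k\}\ge\gamma w_k .
\]
Let $K=\tau(\gamma+2\|c\|)$. We claim that, for all $k$ beyond a deterministic index, $w_{k+1}\le w_k-\zeta^k\xi_k$, where
\[
\xi_k=\begin{cases}
-2\|c\|&\text{if }w_k<\varepsilon,\\
\gamma&\text{if }w_k\ge\varepsilon\text{ and }e_k\ge\gamma w_k,\\
K1_{B_k}-2\|c\|&\text{if }w_k\ge\varepsilon\text{ and }e_k<\gamma w_k .
\end{cases}
\]
This is immediate from \eqref{eq:w}, except in the third case on $B_k$. There $L\delta_k\ge r_k\ge\gamma w_k$, and \eqref{eq:w} gives
\[
w_{k+1}-w_k\le-\frac{\kappa\gamma^2\varepsilon}{2L^2}+\|c\|\zeta^k+\frac{(\|c\|\zeta^k)^2}{\varepsilon},
\]
which is at most $-K\zeta^k$ for large $k$ because $\zeta^k\to0$.

The three cases are determined by $\F_k$. Moreover, $|\xi_k|\le K$, and $\E[\xi_k\mid\F_k]\ge\gamma$ when $w_k\ge\varepsilon$. Since $U_k=(w_k-\varepsilon)_+$ satisfies $U_{k+1}\le|U_k-\zeta^k\xi_k|$, we obtain for large $k$
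\[
\E[U_{k+1}^2\mid\F_k]\le U_k^2-2\gamma\zeta^kU_k+(K\zeta^k)^2 .
\]
Almost surely, $U_k$ thus converges and $\sum_k\zeta^kU_k<\infty$, which forces $U_k\to0$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof.
\end{proof}

\section{An Illustrative Counterexample}

By Theorem \ref{thm:main} and Proposition \ref{prop:bdd}, the printed theorem can fail only for a problem with no multipliers and more than one solution. We now show that it does fail for such a problem. Let a single node minimize $-x_2$ over $X=\{x\in\R^3:x_3\le0\}$ subject to
\[
g(x)=\sqrt{(1+x_1)^2+x_2^2}-(1+x_1)-x_3\le0 .
\]
The feasible set is the ray $\{(x_1,0,0):x_1\ge-1\}$, and all its points are optimal. The epigraph form has $\theta=(x_1,x_2,x_3,t)$, $\Theta=X\times\R$, $c^T\theta=t$ and $f(\theta)=-x_2-t$. Both $f$ and $g$ are convex and globally Lipschitz, so Assumptions \ref{a:solv}--\ref{a:rand} hold. We start from $\theta^0=0$, as Algorithm 1 of \citet{xie2017} prescribes, and take $\zeta^k=(k+1)^{-2/3}$, which satisfies \eqref{eq:steps}.

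\begin{proposition}[Divergence]
For every $\beta\in(0,2)$, the sequence $\{\theta^k\}$ generated by \eqref{eq:alg} in this example is unbounded.
\end{proposition}

\begin{proof}
Suppose that $x_1^k\ge0$ and $x_3^k=0$, as is true for $k=0$. Put
\[
R_k=\sqrt{(1+x_1^k)^2+(x_2^k)^2}\ge1,\qquad\psi_k=1-\frac{1+x_1^k}{R_k}\in[0,1),
\]
so that $(x_2^k/R_k)^2=2\psi_k-\psi_k^2$. The gradient step only lowers $t$ by $\zeta^k$. At $p^k$, the function $g$ has value $R_k\psi_k$ and gradient $(-\psi_k,x_2^k/R_k,-1,0)$, whose squared norm is $1+2\psi_k$. Hence
\[
q^k=p^k+b_k\psi_k\,(\psi_k,\,-x_2^k/R_k,\,1,\,0),\qquad b_k=\frac{\beta R_k}{1+2\psi_k}\in[\beta/3,\ \beta R_k].
\]
The step for $f$ is parallel to $(0,1,0,1)$, so it leaves $x_1$, $x_3$ and $x_2-t$ unchanged. The projection then resets $x_3$ to zero. By induction, $x_1^k\ge0$ and $x_3^k=0$ for all $k$, and
\[
x_1^{k+1}=x_1^k+b_k\psi_k^2,\qquad
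x_2^{k+1}-t^{k+1}\ge x_2^k-t^k+\zeta^k-\sqrt2\,b_k\psi_k^{3/2}.
\]
Assume that $\{\theta^k\}$ is bounded. Then $\{b_k\}$ is bounded, and the first relation gives $\sum_k\psi_k^2<\infty$. Summing the second relation and applying H\"older's inequality, we find a constant $C$ such that
\[
N^{1/3}\le\sum_{k<N}\zeta^k\le C+C\sum_{k<N}\psi_k^{3/2}\le C+C\Big(\sum_k\psi_k^2\Big)^{3/4}N^{1/4}
\]
for all $N$. This is impossible.
\end{proof}

The failure is not special to a single node. On any digraph, nodes that all hold these data in \eqref{eq:problem} and start from zero follow this same trajectory.

\section{Conclusions}

The almost sure convergence of the D-RFP algorithm follows from the single inequality \eqref{eq:key}, used once in expectation and once along a sample path. The theorem of \citet{xie2017} is true when multipliers exist or the solution is unique, and it can fail when neither holds. Our counterexample uses step-sizes of order $k^{-2/3}$. Which step-sizes ensure convergence for a given problem without multipliers is not determined here.

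\begin{thebibliography}{99}

\bibitem[Attouch et~al.(2011)]{attouch2011}
Attouch, H., Czarnecki, M.-O., and Peypouquet, J. (2011). Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. \emph{SIAM Journal on Optimization}, 21(4), 1251--1274.

\bibitem[Chakraborty and Nedi\'c(2026)]{chakraborty2026}
Chakraborty, A. and Nedi\'c, A. (2026). Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076.

\bibitem[Helou Neto and De Pierro(2009)]{helou2009}
Helou Neto, E.S. and De Pierro, \'A.R. (2009). Incremental subgradients for constrained convex optimization: a unified framework and new methods. \emph{SIAM Journal on Optimization}, 20(3), 1547--1572.

\bibitem[Horn and Johnson(2012)]{horn2012}
Horn, R.A. and Johnson, C.R. (2012). \emph{Matrix Analysis}, 2nd edition. Cambridge University Press.

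\bibitem[Lee and Nedi\'c(2013)]{lee2013}
Lee, S. and Nedi\'c, A. (2013). Distributed random projection algorithm for convex optimization. \emph{IEEE Journal of Selected Topics in Signal Processing}, 7(2), 221--229.

\bibitem[Lee and Zavlanos(2015)]{lee2015}
Lee, S. and Zavlanos, M.M. (2015). Approximate projection methods for decentralized optimization with functional constraints. arXiv:1509.08007.

\bibitem[Nedi\'c(2011)]{nedic2011}
Nedi\'c, A. (2011). Random algorithms for convex minimization problems. \emph{Mathematical Programming}, 129(2), 225--253.

\bibitem[Nedi\'c and Liu(2014)]{nedicliu2014}
Nedi\'c, A. and Liu, J. (2014). Lyapunov approach to consensus problems. arXiv:1407.7585.

\bibitem[Opial(1967)]{opial1967}
Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bulletin of the American Mathematical Society}, 73, 591--597.

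\bibitem[Polyak(1969)]{polyak1969}
Polyak, B.T. (1969). Minimization of unsmooth functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 9(3), 14--29.

\bibitem[Robbins and Siegmund(1971)]{robbins1971}
Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press.

\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Touri and Nedi\'c(2014)]{touri2014}
Touri, B. and Nedi\'c, A. (2014). Product of random stochastic matrices. \emph{IEEE Transactions on Automatic Control}, 59(2), 437--448.

\bibitem[Xie et~al.(2016)]{xie2016}
Xie, P., You, K., Tempo, R., Song, S., and Wu, C. (2016). Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs. arXiv:1612.09029.

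\bibitem[Xie et~al.(2017)]{xie2017}
Xie, P., You, K., Song, S., and Wu, C. (2017). Distributed random-fixed projected algorithm for constrained optimization over digraphs. arXiv:1701.05986.

\bibitem[You et~al.(2016)]{you2016}
You, K., Tempo, R., and Xie, P. (2016). Distributed algorithms for robust convex optimization via the scenario approach. arXiv:1607.05507 (revised version).

\end{thebibliography}
\end{document}
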